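# Sharp Performance Limits of Map-Aware Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum mean square error (MMSE) in locating an agent that is uniformly distributed on a planar map and observed in Gaussian noise. Montorsi, Mazuelas, Vitetta and Win bounded this error by Ziv-Zakai and Weiss-Weinstein inequalities. Here those bounds are replaced by tighter ones, and the optimal geometric constants are identified. We prove that: a) a bound built from the slices of the map is never below either of those two bounds, and on rectilinear maps it is exact up to an explicit term per corner; b) for isotropic noise of any variance $\sigma^2$ and any piecewise smooth map without cusps, with area $A$, perimeter $P$ and total absolute curvature $K$, the MMSE is at least $2\sigma^2-\kappa\sigma^3P/A-C_0\sigma^4K/A$, where $\kappa\approx0.9032$ and $C_0$ is an absolute constant, whose best value for convex maps is about $0.5956$; c) the $\sigma^3$ term is exact as $\sigma\to0$ for every bounded map of finite perimeter, and has an explicit counterpart for smooth, identifiable, nondegenerate nonlinear observations. On smooth maps, the extended Ziv-Zakai, Weiss-Weinstein and optimal-bias bounds all miss this term.

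## I. Introduction

A map tells a localization system where the agent cannot be. The value of this knowledge was first quantified by Montorsi, Mazuelas, Vitetta and Win [1]. For a uniform prior on the map, they derived an approximate Bayesian Cramér-Rao bound (BCRB), an extended Ziv-Zakai bound (EZZB) [2] and a Weiss-Weinstein bound (WWB) [3]. They assessed tightness mainly by simulation, and found that the tighter bounds depend on the geometry in a less transparent way.

Other bounds apply to the same problem. The optimal-bias bound (OBB) [4], [5] accepts discontinuous priors and is tight to leading order at both low and high signal-to-noise ratio (SNR). The leading-order asymptotics of Ziv-Zakai bounds are analysed in [6], and a van Trees inequality for priors that do not vanish at the boundary is given in [7]. At high SNR, however, the leading order of the MMSE is just the error of the map-unaware estimator. Tightness to that order says nothing about the gain due to the map.

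Related questions have been studied in analysis and statistics. The short-time behaviour of the heat flow of a set detects its perimeter [8], and an entropy version of this fact is discussed in [9]. Expansions in area, perimeter and topology go back to Kac [10]. Near the edge of the support, posteriors are approximately truncated Gaussians [11], and Brosse and Dalalyan [12] give pointwise two-term expansions of the smoothed density and its score there. These asymptotic results do not bound the MMSE at a prescribed SNR.

This paper provides such bounds, together with matching results:

1. A *slice bound* dominates the EZZB and the WWB of [1] for every bounded map of finite perimeter and every SNR. It yields the best possible bound in terms of area and mean chord length. On rectilinear maps it has a non-asymptotic converse (Theorem 1).
2. For isotropic noise, a closed-form *perimeter bound* holds at every SNR for piecewise smooth maps without cusps, however thin their walls or corridors. Its constants are explicit for convex and for rectilinear maps (Theorem 2). This is our main result.
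3. The perimeter term of this bound is asymptotically exact, and so is the next term for smooth convex maps (Theorem 3). On smooth maps, neither the OBB, nor the WWB, nor the fully optimized EZZB captures the perimeter term (Proposition 4).

Section II describes the scenario. The results are stated and discussed in Section III and evaluated for two maps in Section IV. Section V concludes, and the proofs are in the Appendices.

*Notations:* $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $\phi$ is the standard normal density in the dimension at hand. $\mathbb I_S$ is the indicator of $S$, $B_r$ is the disc of radius $r$ about the origin, and $d\ell$ is arc length. We set

$$\lambda\triangleq\frac{\varphi}{\Phi},\qquad h\triangleq\frac{\varphi^2}{\Phi},\qquad \kappa\triangleq\int_{\mathbb R}h(s)\,ds\approx0.9032,\qquad \kappa_1\triangleq-\int_{\mathbb R}s\,h(s)\,ds\approx0.5956 .$$

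The function $\lambda$ is decreasing, and $\lambda(s)\le1+|s|$.

## II. Scenario and Models

### A. Map Modelling

The position $\mathbf p=[x,y]^T$ is uniform on a *map* $\mathcal R$, meaning a bounded planar set with area $A>0$ and finite perimeter $P$. Its inward unit normal is $\boldsymbol\nu=[\nu_x,\nu_y]^T$. For rough sets, $\partial\mathcal R$ denotes the reduced boundary [13].

Almost every slice $\mathcal R_h(y)\triangleq\{x:(x,y)\in\mathcal R\}$ is a union of finitely many intervals, called chords. If $N_h(y)$ is their number, then

$$P_x\triangleq\int_{\partial\mathcal R}|\nu_x|\,d\ell=2\int N_h(y)\,dy .$$

Thus $2A/P_x$ is the mean length of a horizontal chord. We define $P_y$ in the same way. A map is called:

- *rectilinear* if it is a finite union of axis-parallel rectangles. Then $N_c$ denotes the number of its corners, the points where a horizontal and a vertical edge meet.
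- *regular* if its boundary consists of finitely many disjoint, simple, closed, piecewise $C^2$ curves without cusps, with $\mathcal R$ on exactly one side of each. Then $k$ denotes the curvature, positive where $\mathcal R$ is convex, and $K$ is $\int|k|\,d\ell$ plus the sum of the absolute turning angles at the corners.
- *smooth* if it is regular and its boundary curves are $C^\infty$. Then $\chi$ denotes the number of components minus the number of holes.

### B. Observation Modelling

As in [1], our basic model is

$$f(\mathbf z|\mathbf p)=\mathcal N\big(\mathbf z;\mathbf p,\operatorname{diag}\{\sigma_x^2,\sigma_y^2\}\big). \tag{1}$$

It is *isotropic* if $\sigma_x=\sigma_y=\sigma$. We also consider

$$\mathbf z=\boldsymbol\mu(\mathbf p)+\sigma\mathbf n, \tag{2}$$

where $\mathbf n$ is a standard Gaussian vector. On a neighbourhood of $\overline{\mathcal R}$, we require $\boldsymbol\mu$ to be $C^\infty$ and one-to-one, with $\mathbf J\triangleq(D\boldsymbol\mu)^TD\boldsymbol\mu$ positive definite. This covers correlated positional noise. It also covers ranging from three or more non-collinear anchors placed outside $\overline{\mathcal R}$.

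The error matrix of every estimator dominates that of the posterior mean, which we denote by $\mathbf M$. Its diagonal entries are $M_x$ and $M_y$, and $M\triangleq M_x+M_y$.

## III. Performance Bounds and Their Tightness

### A. Slice Bounds

For a union $S$ of disjoint intervals $(a_n,b_n)$, let

$$V(S)\triangleq|S|-\int_{\mathbb R}\frac{u_S'(z)^2}{u_S(z)}\,dz,\qquad u_S(z)\triangleq\sum_n\big[\Phi(z-a_n)-\Phi(z-b_n)\big].$$

Then $V(S)/|S|$ is the MMSE of a uniform variable on $S$ in unit Gaussian noise. Put $m(w)\triangleq V([0,w])/w$ and

$$S_x\triangleq\frac{\sigma_x^3}{A}\int V\big(\mathcal R_h(y)/\sigma_x\big)\,dy .$$

Let $Z_x$ and $W_x$ be the EZZB and the WWB defined in [1, eqs. (13), (20)]. The following result, proved in Appendix B, holds equally for the coordinate $y$.

**Theorem 1.** *Assume model (1), with any $\sigma_x,\sigma_y>0$.*

*a) Every map satisfies $M_x\ge S_x\ge\max\{Z_x,W_x\}$.*

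*b) Every map satisfies*

$$S_x\ \ge\ \sigma_x^2\,m\!\left(\frac{2A}{\sigma_xP_x}\right)\ \ge\ \sigma_x^2-\kappa\,\frac{\sigma_x^3P_x}{A}. \tag{3}$$

*For axis-parallel rectangles, the middle term equals $M_x$.*

*c) Every rectilinear map satisfies $M_x\le S_x+25N_c\,\sigma_x^3\sigma_y/A$.*

Some comments are in order.

1. The inequality $M_x\ge S_x$ is the familiar genie argument, in which $y$ is revealed to the estimator. Part c) shows that, on a floor plan, the genie helps only near corners. No assumption on wall thickness is needed.
2. Any values of $A$ and $P_x$ are realized by a rectangle. Hence the middle term of (3) is, at each SNR, the best lower bound on $M_x$ that depends on the map only through $A$ and $P_x$.
3. For isotropic noise, (3) implies
$$M\ge2\sigma^2m\!\left(\frac{\pi A}{\sigma P}\right)\ \text{ for all maps},\qquad M\ge2\sigma^2m\!\left(\frac{4A}{\sigma P}\right)\ \text{ for rectilinear maps}. \tag{4}$$
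So, among rectilinear maps with a given ratio $A/P$, the square minimizes the MMSE at every SNR.
4. We leave the BCRB of [1] out of the comparison. With the calibration $\mathrm J_s=12$ used there, on a rectangle it equals the error of the best affine estimator. It therefore exceeds the MMSE and should be read as an approximation.

### B. Perimeter Bounds

Slices overcount oblique walls, since $P_x+P_y$ can be as large as $\sqrt2P$. Averaging over the orientation of the axes, as in (4), still loses a factor $4/\pi$. The next theorem, proved in Appendix C, removes this loss.

**Theorem 2.** *Assume the isotropic model (1), with any $\sigma>0$.*

*a) There is an absolute constant $C_0$ such that every regular map satisfies*

$$M\ \ge\ 2\sigma^2-\kappa\,\frac{P}{A}\,\sigma^3-C_0\,\frac{K}{A}\,\sigma^4 . \tag{5}$$

*b) Every convex map satisfies*

$$M\ \ge\ 2\sigma^2-\kappa\,\frac{P}{A}\,\sigma^3-\frac{2\pi\kappa_1}{A}\,\sigma^4 . \tag{6}$$

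*c) Every rectilinear map satisfies $M\ge2\sigma^2-\kappa\sigma^3P/A$.*

Note that:

1. The map-unaware estimate $\mathbf z$ has error $2\sigma^2$. Thus (5) limits the gain from the map by the length of its boundary and by how much that boundary turns.
2. The constant $C_0$ does not depend on the separation between walls, on their smallest radius of curvature, or on the number of obstructions. For this reason (5) does not follow from a boundary-layer expansion. We have not computed a numerical value of $C_0$.
3. For any positive definite noise covariance $\boldsymbol\Sigma$, applying the theorem to $\boldsymbol\Sigma^{-1/2}\mathcal R$ bounds $\operatorname{tr}\{\boldsymbol\Sigma^{-1}\mathbf M\}$.

### C. Exact Behaviour at High SNR

The next result is proved in Appendix D.

**Theorem 3.** *Fix the map and let $\sigma\to0$.*

*a) For every map and every model of the form (2),*

$$\mathbf M=\frac{\sigma^2}{A}\int_{\mathcal R}\mathbf J^{-1}d\mathbf p-\frac{\kappa\sigma^3}{A}\int_{\partial\mathcal R}\frac{\mathbf J^{-1}\boldsymbol\nu\boldsymbol\nu^T\mathbf J^{-1}}{\sqrt{\boldsymbol\nu^T\mathbf J^{-1}\boldsymbol\nu}}\,d\ell+o(\sigma^3). \tag{7}$$

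*In particular, $M=2\sigma^2-\kappa\sigma^3P/A+o(\sigma^3)$ in the isotropic model (1).*

*b) For every smooth map, in the isotropic model (1),*

$$M=2\sigma^2-\kappa\,\frac PA\,\sigma^3-\frac{2\pi\kappa_1\chi}{A}\,\sigma^4+o(\sigma^4). \tag{8}$$

It follows that:

1. There is no map for which $\kappa$ can be lowered in Theorem 2.
2. All three terms of (6) are exact for smooth convex maps. Since $K=2\pi$ for these maps, the last term of (5) cannot be dropped, and $C_0\ge\kappa_1$.
3. In the isotropic model, the gain from the map depends to leading order on $P/A$ alone. The remainders are not uniform in the map, so this description requires $\sigma$ to be small compared with its features.

### D. Comparison with Earlier Bounds

For a lower bound $L$ on $M$, define its boundary coefficient as

$$c(L)\triangleq\liminf_{\sigma\to0}\frac{A\,(2\sigma^2-L)}{\sigma^3P}.$$

The MMSE itself and the bounds of Theorem 2 have coefficient $\kappa<1$. Let $Z_x^*$ and $Z_y^*$ be the EZZB of [2] with the valley-filling and the maximization that were omitted in [1].

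**Proposition 4.** *For every smooth map, in the isotropic model (1),*

$$c(\mathrm{OBB})\ge1,\qquad c(Z_x^*+Z_y^*)\ge\frac{8}{3\sqrt{2\pi}}\,\frac{P_x+P_y}{P}>1.06,\qquad c(W_x+W_y)=\infty .$$

The proof is in Appendix E. Hence, on each smooth map, (5) is strictly tighter than all three bounds once $\sigma$ is small enough. Each of them asymptotically overstates the gain from the map by more than 10%.

## IV. Numerical Results

The values below come from closed-form expressions for isotropic noise.

### A. Map #1: Square

For a square of side $w\sigma$, the second bound in (4) equals the MMSE at every SNR. The OBB, obtained from [5, Corollary 1], is $2\sigma^2[1-(2/w)\tanh(w/2)]$. Even the elementary bound $2\sigma^2[1-2\kappa/w]$ of Theorem 2c) exceeds it for all $w\ge3$.

### B. Map #2: Disc

For a disc of radius $\rho\sigma$, the bound (6) equals $\sigma^2[2-2\kappa/\rho-2\kappa_1/\rho^2]$. Solving the radial equation in [5, Theorem 3] gives the OBB $\sigma^2[2-2I_1(\rho)/(\rho I_1'(\rho))]$, where $I_1$ is a modified Bessel function.

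| $\rho$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| OBB divided by $\sigma^2$ | 0.928 | 1.260 | 1.565 | 1.790 |
| (6) divided by $\sigma^2$ | 0.799 | 1.266 | 1.591 | 1.807 |

The improvement is already present at a radius of three noise standard deviations. As the first column shows, the OBB can be the better bound at lower SNR.

## V. Conclusion

We have tightened the EZZB and the WWB of [1] at every SNR and determined the exact leading gain that a map provides at high SNR. For isotropic noise this gain is $\kappa\sigma^3P/A$. On regular maps, the same expression limits the gain at every SNR, up to a term proportional to the total absolute curvature. The best constant in that term is $\kappa_1$ for convex maps. Its value for general regular maps remains open.

## Appendix A: A Wedge Inequality

For a set $S$ in one or two dimensions, let $U(S)\triangleq\int_S\phi$ be its Gaussian mass and $\mathbf v(S)\triangleq U(S)^{-1}\int_S\boldsymbol\xi\phi$ its Gaussian centroid, taken to be zero for null sets. Define

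$$Q(S)\triangleq U(S)|\mathbf v(S)|^2=\max_{\mathbf v}\int_S\omega_{\mathbf v},\qquad \omega_{\mathbf v}(\boldsymbol\xi)\triangleq(2\mathbf v\cdot\boldsymbol\xi-|\mathbf v|^2)\phi(\boldsymbol\xi). \tag{9}$$

The maximum is attained at $\mathbf v(S)$. By (9), $Q$ is subadditive over disjoint sets, and $Q(S)\le\int_S|\boldsymbol\xi|^2\phi$.

With unit noise, $\mathbf z$ has density $U(\mathcal R-\mathbf z)/A$, and the posterior mean is $\mathbf z+\mathbf v(\mathcal R-\mathbf z)$. The orthogonality principle then gives Brown's identity [14] in the forms

$$A(2-M)=\int Q(\mathcal R-\mathbf z)\,d\mathbf z,\qquad |S|-V(S)=\int Q(S-z)\,dz\quad(S\subset\mathbb R). \tag{10}$$

**Lemma 5.** *Let $H_i=\{\boldsymbol\xi:\boldsymbol\nu_i\cdot\boldsymbol\xi>-s_i\}$ for $i=1,2$, where the unit vectors satisfy $\boldsymbol\nu_1\cdot\boldsymbol\nu_2\le0$. Then $Q(H_i)=h(s_i)$ and $Q(H_1\cap H_2)\le h(s_1)+h(s_2)$.*

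*Proof.* The first claim follows from $U(H_i)=\Phi(s_i)$ and $\mathbf v(H_i)=\lambda(s_i)\boldsymbol\nu_i$.

Suppose that $W=H_1\cap H_2$ is nonempty. Since $\boldsymbol\xi\phi=-\nabla\phi$, the divergence theorem gives $\int_W\boldsymbol\xi\phi=a_1\boldsymbol\nu_1+a_2\boldsymbol\nu_2$. Here $a_i$ is the integral of $\phi$ along the $i$-th side, so $0\le a_i\le\varphi(s_i)$. Therefore $Q(W)=\sum_ia_i\,\boldsymbol\nu_i\cdot\mathbf v(W)$.

Given $\boldsymbol\xi\in W$, the variable $t=\boldsymbol\nu_1\cdot\boldsymbol\xi$ has density proportional to $\varphi(t)\mathbb I_{\{t>-s_1\}}\Pr\{H_2|t\}$. The last factor is nonincreasing in $t$, so it can only lower the mean. Hence $\boldsymbol\nu_1\cdot\mathbf v(W)\le\lambda(s_1)$, and likewise for $i=2$. As $h=\varphi\lambda$, the claim follows. ∎

Taking $\boldsymbol\nu_2=-\boldsymbol\nu_1$ gives the one-dimensional case

$$Q\big((a,b)\big)\le h(-a)+h(b). \tag{11}$$

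For planar $S$, let $Q_x(S)\triangleq\max_v\int_S(2v\xi_1-v^2)\phi$. Let $Q_x^*(S)$ be the same maximum when $v$ may depend on $\xi_2$. With the analogous definitions for $y$,

$$Q=Q_x+Q_y,\qquad Q_x(S)\le Q_x^*(S)=\int\varphi(\xi_2)\,Q\big(S_h(\xi_2)\big)\,d\xi_2 . \tag{12}$$

## Appendix B: Derivation of the Slice Bounds

Rescale the axes so that $\sigma_x=\sigma_y=1$.

*Part a).* Given $y$, the coordinate $x$ is uniform on $\mathcal R_h(y)$. So $S_x$ is the MMSE of $x$ given $(\mathbf z,y)$, and $M_x\ge S_x$.

Apply the scalar Ziv-Zakai bound conditionally on $y$ and average over $y$. The result is exactly [1, eq. (13)], so $S_x\ge Z_x$.

The WWB is the supremum over $t$ of $(\mathbb E\{x\psi\})^2/\mathbb E\{\psi^2\}$, where

$$\psi\,f(\mathbf z,\mathbf p)=\sqrt{f(\mathbf z,\mathbf p+t\mathbf e_x)f(\mathbf z,\mathbf p)}-\sqrt{f(\mathbf z,\mathbf p-t\mathbf e_x)f(\mathbf z,\mathbf p)}$$

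and $\mathbf e_x=[1,0]^T$. The right-hand side has zero integral in $x$, so $\mathbb E\{\psi|\mathbf z,y\}=0$. The Cauchy-Schwarz inequality for $\psi$ and $x-\mathbb E\{x|\mathbf z,y\}$ now gives $S_x\ge W_x$.

*Part b).* We first show that

$$w\,m(w)=\int\min_c\int_0^w(x-c)^2\varphi(z-x)\,dx\,dz$$

is convex in $w$. The minimizing $c$ is the posterior mean. Differentiating in $w$, and then moving the origin to $w$, gives

$$(w\,m(w))'=\int c_w(z)^2\varphi(z)\,dz,$$

where $c_w(z)$ is the posterior mean for the uniform prior on $[-w,0]$. This mean is negative and decreases as $w$ grows. So the derivative increases, which proves convexity.

By (10), $V$ is superadditive. Hence $AS_x\ge\int\sum_nw_n(y)\,m(w_n(y))\,dy$, where the $w_n(y)$ are the chord lengths. Under the measure $\int\sum_n(\cdot)\,dy$, the chords have total mass $P_x/2$ and total length $A$. Jensen's inequality gives the first inequality in (3).

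By (10) and (11), $w-w\,m(w)\le2\kappa$, which is the second inequality. For a rectangle the two coordinates are independent, so $M_x=m(2A/P_x)$.

To obtain (4), note that $t\mapsto m(1/t)$ is convex, being the perspective of $w\,m(w)$. For a rectilinear map, use $P_x+P_y=P$. For a general map, average (3) over all rotations of the axes, under which $P_x$ has mean $2P/\pi$.

*Part c).* By the coordinatewise form of (10), and by (12),

$$A(M_x-S_x)=\int(Q_x^*-Q_x)(\mathcal R-\mathbf z)\,d\mathbf z .$$

Fix $\mathbf z$ and set $S=\mathcal R-\mathbf z$. Let $T=(-\rho,\rho)^2$ be the largest such square containing no corner of $S$. The edges that meet $T$ cross it completely and are all parallel. So $S\cap T$ is a product set, and $Q_x^*(S\cap T)$ is attained by a constant $v$ with $|v|\le\rho$. Consequently,

$$Q_x^*(S)\le\int_{S\cap T}(2v\xi_1-v^2)\phi+\int_{S\setminus T}\xi_1^2\phi,\qquad Q_x(S)\ge\int_S(2v\xi_1-v^2)\phi .$$

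The difference is at most $\int_{T^c}(\xi_1-v)^2\phi\le\int_{T^c}(\xi_1^2+\rho^2)\phi$. Integrate this over the points $\mathbf z$ whose nearest corner, in the maximum norm, is a given one. The result is at most

$$\int_0^\infty8\rho\int_{\|\boldsymbol\xi\|_\infty\ge\rho}(\xi_1^2+\rho^2)\phi\,d\boldsymbol\xi\,d\rho=\mathbb E\big\{4\xi_1^2\|\boldsymbol\xi\|_\infty^2+2\|\boldsymbol\xi\|_\infty^4\big\}=14+\frac{32}{\pi}<25 .$$

Summing over the corners completes the proof. ∎

## Appendix C: Derivation of the Perimeter Bounds

Part c) of Theorem 2 follows from (3). For the other parts, scale to $\sigma=1$. By (10), we must bound $F\triangleq\int Q(\mathcal R-\mathbf z)\,d\mathbf z$.

### 1) Regular maps

Here $C$ denotes absolute constants. The corners can be rounded off so that $\mathbb I_{\mathcal R}$ converges in $L^1$ while $P$ and $K$ converge. By Fatou's lemma, we may therefore assume that the boundary is $C^2$.

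Call $\mathbf b\in\partial\mathcal R$ a *foot* of $\mathbf z$ if $\mathbf z=\mathbf b+s\boldsymbol\nu(\mathbf b)$ for some real $s$. Define

$$H(\mathbf z)\triangleq\sum_{\text{feet of }\mathbf z}h(s),\qquad D(\mathbf z)\triangleq\int_{\partial\mathcal R}e^{-|\mathbf b-\mathbf z|^2/1800}\,|k(\mathbf b)|\,d\ell(\mathbf b).$$

We shall prove the pointwise inequality

$$Q(\mathcal R-\mathbf z)\le H(\mathbf z)+C\,D(\mathbf z). \tag{13}$$

It implies (5). Indeed, $\int D=1800\pi K$, and the area formula for $(\mathbf b,s)\mapsto\mathbf b+s\boldsymbol\nu(\mathbf b)$ gives

$$\int H\,d\mathbf z=\int_{\partial\mathcal R}\int_{\mathbb R}h(s)\,|1-sk|\,ds\,d\ell\le\kappa P+K\int|s|h(s)\,ds .$$

The idea behind (13) is that, where $D$ is small, the map is close to a union of wedges to which Lemma 5 applies.

**Step 1: reductions.** Take $\mathbf z=\mathbf 0$. Since $Q\le2$, we may assume $D\le D_0$ for a small absolute constant $D_0$. Define $r\ge1$ by $D=e^{-r^2/4}$. Then

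$$\int_{\partial\mathcal R\cap\overline B_{15r}}|k|\,d\ell\le De^{r^2/8}=\sqrt D. \tag{14}$$

Let $\mathbf b_0$ be a boundary point nearest to the origin, and put $d=|\mathbf b_0|$. If $d\ge r$, then $Q(\mathcal R\cap B_r)=0$, so $Q(\mathcal R)\le\int_{B_r^c}|\boldsymbol\xi|^2\phi\le CD$. We may thus assume $d<r$.

The point $\mathbf b_0$ is a foot, so $H\ge\varphi(d)^2$. We may thus also assume $Q(\mathcal R)>\varphi(d)^2$. Write $\mathbf v=\mathbf v(\mathcal R)$ and $U=U(\mathcal R)$. Jensen's inequality gives

$$e^{|\mathbf v|^2}\le U^{-1}\int_{\mathcal R}e^{\mathbf v\cdot\boldsymbol\xi}\phi\le U^{-1}e^{|\mathbf v|^2/2}.$$

Hence $\varphi(d)^2<U|\mathbf v|^2\le2e^{-|\mathbf v|^2/4}$, which yields $|\mathbf v|^2\le C(1+d^2)$. Therefore

$$|\omega_{\mathbf v}(\boldsymbol\xi)|\le C(1+d^2)\,e^{-|\boldsymbol\xi|^2/3}. \tag{15}$$

**Step 2: the nearby boundary consists of ordered graphs.** Rotate so that the tangent at $\mathbf b_0$ is vertical. From any $\mathbf b\in\partial\mathcal R\cap B_{2r}$, follow the boundary for a length $13r$ in both directions. By (14), this arc does not close up and its tangent turns by at most $\sqrt D$. So it stays within $13r\sqrt D$ of the corresponding tangent segment at $\mathbf b$.

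Suppose that the tangents at $\mathbf b$ and $\mathbf b_0$ form an angle with sine at least $1/4$. Since $|\mathbf b-\mathbf b_0|\le3r$, they meet within $12r$ of both points. For small $D_0$, the two arcs then cross transversally, which is impossible.

It follows that $\mathbf b$ lies on a boundary arc $\xi_1=g(\xi_2)$ with $|g'|\le1/3$, defined at least for $|\xi_2|\le r$. Restrict these graphs to the strip $\Pi=\{|\xi_2|\le r\}$. Any two of them are equal or disjoint, and they are finitely many because $P<\infty$. Let $g_1<\dots<g_n$ be those with $|g_j(0)|<2r$. The graph through $\mathbf b_0$ is among them.

With $g_0=-\infty$ and $g_{n+1}=+\infty$, define the bands

$$G_j=\{\boldsymbol\xi\in\Pi:g_j(\xi_2)<\xi_1<g_{j+1}(\xi_2)\},\qquad0\le j\le n .$$

Each band meets the segment $(-2r,2r)\times\{0\}$ in an interval free of boundary points. Let $\mathcal J$ be the set of indices for which this interval lies in $\mathcal R$. No two indices in $\mathcal J$ are consecutive. For $j\in\mathcal J$, the inward normals on the graphs bounding $G_j$ point into $G_j$. We claim that, up to a null set,

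$$\mathcal R\cap B_r=\bigcup_{j\in\mathcal J}G_j\cap B_r . \tag{16}$$

The rectangle $\Pi\cap\{|\xi_1|\le4r/3\}$ lies in $B_{2r}$. Every boundary point in it belongs to a graph with $|g(0)|\le5r/3$, hence to one of the $g_j$. A point of $G_j\cap B_r$ can be joined to the axis $\xi_2=0$, within $G_j$, along a graph of slope at most $1/3$. For this, use a convex combination of $g_j$ and $g_{j+1}$, or a translate of $g_1$ or $g_n$ in the outer bands. This path stays in the rectangle, so it avoids $\partial\mathcal R$. This proves (16).

**Step 3: replacing bands by wedges.** On $[-r,r]$ we have $|g_j|\le7r/3$, so $|g_jg_j'|<r$. Thus $t+g_j(t)g_j'(t)$ vanishes at some $t_j\in(-r,r)$. This means that $\mathbf b_j=(g_j(t_j),t_j)$ is a foot of the origin.

Let $\xi_1=l_j(\xi_2)$ be the tangent line at $\mathbf b_j$, and set $l_0=-\infty$ and $l_{n+1}=+\infty$. Define

$$W_j=\{\boldsymbol\xi\in\mathbb R^2:l_j(\xi_2)<\xi_1<l_{j+1}(\xi_2)\},\qquad f=\sum_{j\in\mathcal J}\mathbb I_{W_j}.$$

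Each $W_j$ is either a half-plane or the intersection of two half-planes whose inward normals have negative inner product. Each foot is used at most once, so Lemma 5 gives $\sum_{j\in\mathcal J}Q(W_j)\le H$. By (9),

$$Q(\mathcal R)=\int_{\mathcal R}\omega_{\mathbf v}\le H+\int|\mathbb I_{\mathcal R}-f|\,|\omega_{\mathbf v}| . \tag{17}$$

It remains to bound the last integral by $CD$, independently of $n$.

**Step 4: the error inside the strip.** Let $\Delta_j\subset\Pi$ be the region between $g_j$ and $l_j$. By (16), almost everywhere in $\Pi$,

$$|\mathbb I_{\mathcal R}-f|\le\mathbb I_{B_r^c}+\sum_j\mathbb I_{\Delta_j}.$$

By (15), the first term contributes at most $C(1+r^2)e^{-r^2/3}\le CD$.

Let $\boldsymbol\xi\in\Delta_j$, and let $\boldsymbol\tau$ be a unit tangent at $\mathbf b_j$. Both $\boldsymbol\xi-\mathbf b_j$ and $\boldsymbol\tau$ make an angle of at most $\arctan(1/3)$ with the vertical axis. Since $\boldsymbol\tau\cdot\mathbf b_j=0$,

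$$|\boldsymbol\xi|\ge|(\boldsymbol\xi-\mathbf b_j)\cdot\boldsymbol\tau|\ge\tfrac45|\boldsymbol\xi-\mathbf b_j| .$$

For $t$ between $t_j$ and $\xi_2$, put $\mathbf b(t)=(g_j(t),t)$. The last inequality gives $|\xi_2-t|\le\frac54|\boldsymbol\xi|$ and $|\mathbf b(t)|\le4|\boldsymbol\xi|$. Hence

$$e^{-|\boldsymbol\xi|^2/3}\le e^{-|\mathbf b(t)|^2/96}\,e^{-(\xi_2-t)^2/10}.$$

By Taylor's formula, the width of $\Delta_j$ at height $\xi_2$ is at most $\int|\xi_2-t|\,|g_j''(t)|\,dt$, taken over the same range of $t$. Integrating in $\xi_2$, and using (15) and $d\le|\mathbf b(t)|$, we get

$$\int_{\Delta_j}|\omega_{\mathbf v}|\le C\int_{-r}^r\big(1+|\mathbf b(t)|^2\big)e^{-|\mathbf b(t)|^2/96}\,|g_j''(t)|\,dt .$$

The graphs are disjoint and $|g_j''|\,dt\le C|k|\,d\ell$. So these terms sum to at most $CD$.

**Step 5: the error outside the strip.** By (14), $\sum_j|g_j(\pm r)-l_j(\pm r)|\le Cr\sqrt D$. Since the $g_j$ are ordered and bounded by $7r/3$, it follows that

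$$\sum_{j=1}^{n-1}|l_{j+1}(\pm r)-l_j(\pm r)|\le Cr .$$

The $l_j$ are affine. So the widths of $W_1,\dots,W_{n-1}$ at a height $|\xi_2|\ge r$ sum to at most $C|\xi_2|$. The indicators of $\mathcal R$, $W_0$ and $W_n$ sum to at most $3$. By (15), the contribution of $\Pi^c$ to (17) is therefore at most

$$C(1+r^2)\int_r^\infty(1+t)\,e^{-t^2/3}\,dt\le CD .$$

This proves (13), and hence (5). ∎

### 2) Convex maps

Let $u(\mathbf z)=U(\mathcal R-\mathbf z)$, so that $F=\int|\nabla u|^2/u$. Among sets of a given Gaussian mass, a half-plane has the largest first moment in a given direction. This yields the known gradient bound $|\nabla u|\le\varphi(\Phi^{-1}(u))$; see [15].

Let $L(s)$ be the perimeter of $\{u>\Phi(s)\}$. The coarea formula gives

$$F\le\int\lambda(\Phi^{-1}(u))\,|\nabla u|\,d\mathbf z=\int\lambda\varphi L\,ds,\qquad \int\varphi L\,ds=\int|\nabla u|\,d\mathbf z\le P. \tag{18}$$

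The last inequality holds because convolution with $\phi$ does not increase total variation.

The function $u$ is a convolution of log-concave functions, so its superlevel sets are convex. Let $a(\mathbf e)$ be the support function of $\mathcal R$. For unit $\mathbf e$ we have $u(\mathbf z)\le\Phi(a(\mathbf e)-\mathbf e\cdot\mathbf z)$. So the set $\{u>\Phi(s)\}$, if nonempty, has support function at most $a-s$. Cauchy's perimeter formula gives $L(s)\le\max\{P-2\pi s,0\}$.

Put $s_0=P/(2\pi)$ and $\delta(s)=L(s)-(P-2\pi s)$. Then $\delta\le0$ for $s\le s_0$, and $\delta\ge0$ for $s\ge s_0$. As $\lambda$ is decreasing, (18) implies

$$\int\lambda\varphi\,\delta\,ds\le\lambda(s_0)\int\varphi\,\delta\,ds\le0 .$$

Hence $F\le\int h(s)(P-2\pi s)\,ds=\kappa P+2\pi\kappa_1$, which is (6). ∎

## Appendix D: Derivation of the High-SNR Expansions

In this Appendix $T=\ln(1/\sigma)$, and constants may depend on $\mathcal R$ and $\boldsymbol\mu$.

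### 1) Proof of (7)

**Reduction to a linear model.** Near $\boldsymbol\mu(\overline{\mathcal R})$, the image of $\boldsymbol\mu$ is an embedded surface. In a tubular neighbourhood, write $\mathbf z=\boldsymbol\mu(\mathbf q)+\sigma\boldsymbol\eta$, with $\boldsymbol\eta$ normal to the surface at $\boldsymbol\mu(\mathbf q)$. Extend $\mathbf z\mapsto\mathbf q$ to a smooth compactly supported function. Taylor's formula gives

$$\mathbf q-\mathbf p=\sigma\mathbf J^{-1}(D\boldsymbol\mu)^T\mathbf n+\sigma^2\mathbf B_{\mathbf p}(\mathbf n,\mathbf n)+O(\sigma^3|\mathbf n|^3),$$

with $\mathbf B_{\mathbf p}$ bilinear. Fix a unit vector $\mathbf a$ and set $\boldsymbol\xi=(\mathbf p-\mathbf q)/\sigma$. Odd moments of $\mathbf n$ vanish, so the orthogonality principle yields

$$\mathbf a^T\mathbf M\mathbf a=\sigma^2\,\mathbb E\{\mathbf a^T\mathbf J^{-1}(\mathbf p)\mathbf a\}-\sigma^2Y+O(\sigma^4),\qquad Y\triangleq\mathbb E\big\{(\mathbb E\{\mathbf a\cdot\boldsymbol\xi|\mathbf z\})^2\big\}. \tag{19}$$

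Let $\Omega$ be the event that $\mathbf z$ lies in the tubular neighbourhood and $|\boldsymbol\xi|,|\boldsymbol\eta|\le T$. On $\Omega$,

$$|\mathbf n|^2=|\boldsymbol\eta|^2+\boldsymbol\xi^T\mathbf J(\mathbf q)\boldsymbol\xi+O(\sigma T^3).$$

The tubular coordinates $(\mathbf q,\sigma\boldsymbol\eta)$ have Jacobian $\sqrt{\det\mathbf J(\mathbf q)}\,(1+O(\sigma T))$. So, on $\Omega$, the density of $(\mathbf q,\boldsymbol\eta,\boldsymbol\xi)$ is $1+O(\sigma T^3)$ times

$$A^{-1}\,\mathbb I_{\mathcal R}(\mathbf q+\sigma\boldsymbol\xi)\,\mathcal N(\boldsymbol\xi;\mathbf 0,\mathbf J^{-1}(\mathbf q))\,\phi(\boldsymbol\eta). \tag{20}$$

Extend $\mathbf J$ from a neighbourhood of $\overline{\mathcal R}$ continuously to the plane, with eigenvalues bounded away from $0$ and $\infty$. The analogue of $Y$ for the measure (20) is $\tilde Y=A^{-1}\int\Gamma_\sigma\,d\mathbf q$, where

$$\Gamma_\sigma(\mathbf q)\triangleq\frac{\Big(\int_{(\mathcal R-\mathbf q)/\sigma}\mathbf a\cdot\boldsymbol\xi\;\mathcal N(\boldsymbol\xi;\mathbf 0,\mathbf J^{-1}(\mathbf q))\,d\boldsymbol\xi\Big)^2}{\int_{(\mathcal R-\mathbf q)/\sigma}\mathcal N(\boldsymbol\xi;\mathbf 0,\mathbf J^{-1}(\mathbf q))\,d\boldsymbol\xi}.$$

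Both $Y$ and $\tilde Y$ have a variational form like (9). After restriction to $\Omega$, the maximizer is bounded by $T$. So restricting either measure to $\Omega$ changes the corresponding quantity by at most the integral of $(|\boldsymbol\xi|+T)^2$ over $\Omega^c$. This is $O(\sigma^2)$ by Gaussian tail bounds. For the true measure, we use here that $|\boldsymbol\xi|\le C|\mathbf n|$ and that $\Omega^c$ forces $|\mathbf n|\ge T/C$.

The two restricted measures have conditional means that differ by $O(\sigma T^4)$. Their marginals differ by a factor $1+O(\sigma T^3)$. So the square roots of the two restricted quantities differ by $O(\sigma T^4)$. We show next that $\tilde Y=O(\sigma)$, and it follows that $Y=\tilde Y+o(\sigma)$.

**Passage to the boundary.** Let $S$ be a bounded set of finite perimeter. Combine (11), (12) and subadditivity with the slicing formula $\int\sum_{\text{chord ends}}g\,d\xi_2=\int_{\partial S}g|\nu_x|\,d\ell$ [13]. This gives

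$$Q(S)\le C\int_{\partial S}e^{-|\boldsymbol\xi|^2/3}\,d\ell .$$

Apply this to $S=\mathbf J^{1/2}(\mathbf q)(\mathcal R-\mathbf q)/\sigma$. For $G(\mathbf w)=e^{-c|\mathbf w|^2}$, with $c>0$ small enough, we obtain

$$\Gamma_\sigma\le C\rho_\sigma,\qquad\rho_\sigma(\mathbf q)\triangleq\frac1\sigma\int_{\partial\mathcal R}G\Big(\frac{\mathbf q-\mathbf b}{\sigma}\Big)\,d\ell(\mathbf b).$$

By Fubini's theorem,

$$\frac1\sigma\int\Gamma_\sigma\,d\mathbf q=\int_{\partial\mathcal R}\int_{\mathbb R^2}G(\mathbf w)\,\frac{\Gamma_\sigma}{\rho_\sigma}(\mathbf b+\sigma\mathbf w)\,d\mathbf w\,d\ell(\mathbf b), \tag{21}$$

and the integrand is dominated by $CG(\mathbf w)$.

We now use De Giorgi's blow-up theorem [13, Sec. 3.5]. At each point $\mathbf b$ of the reduced boundary, the sets $(\mathcal R-\mathbf b)/\sigma$ converge locally in measure to $\{\boldsymbol\nu\cdot\boldsymbol\xi>0\}$. Their perimeter measures converge weakly to arc length on the bounding line. Moreover, the boundary length within distance $t$ of $\mathbf b$ is at most $C_{\mathbf b}t$, which controls the tails of $G$.

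With $\mathbf J=\mathbf J(\mathbf b)$ and $\tau^2=\boldsymbol\nu^T\mathbf J^{-1}\boldsymbol\nu$, it follows that

$$\Gamma_\sigma(\mathbf b+\sigma\mathbf w)\to\frac{(\mathbf a^T\mathbf J^{-1}\boldsymbol\nu)^2}{\tau^2}\,h\Big(\frac{\boldsymbol\nu\cdot\mathbf w}{\tau}\Big),\qquad\rho_\sigma(\mathbf b+\sigma\mathbf w)\to\int_{\mathbb R}G(\mathbf w+t\boldsymbol\nu^\perp)\,dt .$$

In the limit of (21), integration over the tangential component of $\mathbf w$ cancels $G$ against the limit of $\rho_\sigma$. Integration over the normal component then gives $\kappa(\mathbf a^T\mathbf J^{-1}\boldsymbol\nu)^2/\tau$. Substituting in (19) proves (7). ∎

### 2) Proof of (8)

By (10), $A(2\sigma^2-M)=\sigma^2\int Q((\mathcal R-\mathbf z)/\sigma)\,d\mathbf z$. At distance $d$ from the boundary, the integrand is at most $\int_{|\boldsymbol\xi|\ge d/\sigma}|\boldsymbol\xi|^2\phi$. So the points with $d>\sigma T$ contribute less than any power of $\sigma$.

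For the other points we use a boundary-layer expansion of the type studied in [12]. Write $\mathbf z=\mathbf b+\sigma s\boldsymbol\nu$ with $|s|\le T$, so that $d\mathbf z=\sigma(1-\sigma sk)\,ds\,d\ell$. In normal and tangential coordinates $|\xi_1|,|\xi_2|\le2T$, the rescaled set is

$$\xi_1>-s+\tfrac12\sigma k\xi_2^2+O(\sigma^2|\xi_2|^3).$$

The complement of this square contributes $o(\sigma^2\varphi(T))$ to the Gaussian mass and to the first moment.

Integrate in $\xi_1$ and expand to first order in $\sigma$. With $s'=s-\sigma k/2$, the mass is $\Phi(s')$ and the first moment is $\varphi(s')\boldsymbol\nu$, each up to an error $O(\sigma^2T^C\varphi(s))$. Since $\lambda(s)\le1+T$, we get $Q=h(s')+O(\sigma^2T^{C'})$ uniformly. Therefore

$$\int Q\,d\mathbf z=\sigma\int_{\partial\mathcal R}\int_{\mathbb R}h\big(s-\tfrac12\sigma k\big)(1-\sigma sk)\,ds\,d\ell+o(\sigma^2)=\kappa\sigma P+\kappa_1\sigma^2\int_{\partial\mathcal R}k\,d\ell+o(\sigma^2).$$

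The Gauss-Bonnet formula $\int k\,d\ell=2\pi\chi$ gives (8). ∎

## Appendix E: Boundary Coefficients of the Earlier Bounds

*OBB.* By [5, eq. (13)], the OBB is the infimum over bias functions $\boldsymbol\beta$ of

$$\frac1A\int_{\mathcal R}\big(|\boldsymbol\beta|^2+\sigma^2\|\mathbf I+D\boldsymbol\beta\|_F^2\big)\,d\mathbf p .$$

Choose $\boldsymbol\beta=\sigma e^{-d/\sigma}\tilde{\boldsymbol\nu}$. Here $d$ is the distance to the boundary, and $\tilde{\boldsymbol\nu}$ is a smooth extension of $\boldsymbol\nu$ supported in a tubular neighbourhood. Then $\int\operatorname{div}\boldsymbol\beta=-\sigma P$. Both $\int|\boldsymbol\beta|^2$ and $\sigma^2\int\|D\boldsymbol\beta\|_F^2$ equal $\sigma^3P/2+O(\sigma^4)$. So the OBB is at most $2\sigma^2-\sigma^3P/A+O(\sigma^4)$.

*EZZB.* Let $g(\boldsymbol\delta)=|\mathcal R\cap(\mathcal R-\boldsymbol\delta)|/A$. For a uniform prior, the bound of [2] reads

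$$Z_x^*=\sigma^2\int_0^\infty t\,\max_{\delta_x\ge t}\big\{g(\sigma\boldsymbol\delta)\,\Phi(-|\boldsymbol\delta|/2)\big\}\,dt .$$

By [16], $g$ is Lipschitz and

$$1-g(\sigma\boldsymbol\delta)=\frac{\sigma}{2A}\int_{\partial\mathcal R}|\boldsymbol\delta\cdot\boldsymbol\nu|\,d\ell+o(\sigma).$$

The Lipschitz property makes this expansion locally uniform in $\boldsymbol\delta$. For fixed $t$, the maximizers tend to $t\mathbf e_x$. So the maximum is at most $[1-\sigma tP_x/(2A)+o(\sigma)]\,\Phi(-t/2)$, and it never exceeds $\Phi(-t/2)$. Since $\int_0^\infty t\,\Phi(-t/2)\,dt=1$, Fatou's lemma gives

$$\liminf_{\sigma\to0}\frac{\sigma^2-Z_x^*}{\sigma^3}\ge\frac{P_x}{2A}\int_0^\infty t^2\,\Phi(-t/2)\,dt=\frac{8}{3\sqrt{2\pi}}\,\frac{P_x}{A}.$$

Add the same inequality for $y$ and use $P_x+P_y\ge P$.

*WWB.* For $s>0$, let $\theta(s)$ be the probability that $\mathbf p+s\mathbf e_x\in\mathcal R$ and $\mathbf p-s\mathbf e_x\notin\mathcal R$. Considering a boundary arc on which $\nu_x>0$ shows that $\theta(s)\ge cs$ for some $c>0$ and all small $s$. From [1, eq. (22)] and $g\le1$,

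$$\frac{W_x}{\sigma^2}\le\sup_{t>0}\frac{t^2}{4\sinh(t^2/4)+2e^{-t^2/4}\,\theta(\sigma t)} .$$

Fix $\varepsilon\in(0,1)$. For $t\ge\varepsilon$, the ratio is bounded by a constant smaller than $1$. For $t<\varepsilon$ and small $\sigma$, it is at most $(1+c\sigma/\varepsilon)^{-1}$. Thus $\liminf(\sigma^2-W_x)/\sigma^3\ge c/\varepsilon$ for every $\varepsilon$, and the same holds for $y$. ∎
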